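# Bias correction of the support vector machine at the optimal signal strength in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama, Yata and Aoshima (2017) proved that a bias-corrected hard-margin support vector machine (BC-SVM) is consistent in high dimensions. With dimension $d$, total sample size $N$ and squared distance $\Delta$ between the means, their conditions force $\Delta\gg N\sqrt d$, $N=o(d^{1/4})$ and concentration of the norms. We prove consistency of the BC-SVM under much weaker conditions, and we identify two biases that it does not remove. We then give a new closed-form correction. For bounded covariance matrices, it is consistent whenever $N=o(d)$ and $\Delta\gg\sqrt{d/n}$, where $n$ is the smaller sample size. This holds for any imbalance, for unequal covariances and for heavy-tailed scale mixtures. For populations with independent components we find the limiting error rates, which show that the condition on $\Delta$ is also necessary. For spherical Gaussian populations with $n\to\infty$, no classifier has a smaller limiting worst-case error.

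## 1. Introduction

In high-dimension, low-sample-size (HDLSS) classification, a rule must be learned from far fewer observations than variables. Let $\pi_1,\pi_2$ be distributions on $\mathbb R^d$ with unknown means $\mu_i$ and covariance matrices $\Sigma_i$, where $\mathrm{tr}(\Sigma_i)/d$ is bounded away from $0$ and $\infty$. The training data are independent, and $n_i\ge2$ of them come from $\pi_i$. Put
$$\mu=\mu_2-\mu_1,\quad \Delta=\|\mu\|^2>0,\quad N=n_1+n_2,\quad n=\min(n_1,n_2),\quad \lambda=\max_i\lambda_{\max}(\Sigma_i),$$
and $V_i=\mathrm{Var}(\|x-\mu_i\|^2)$ for $x\sim\pi_i$. Limits are taken as $d\to\infty$, and each $n_i$ may stay fixed or diverge. We write $e(i)$ for the probability of misclassifying an independent observation $x_0\sim\pi_i$. A classifier is *consistent* if $e(1)\to0$ and $e(2)\to0$.

Hall et al. (2005) and Chan and Hall (2009) studied the effect of class variances on HDLSS classifiers. Nakayama et al. (2017) found the bias of the hard-margin SVM and introduced the BC-SVM. Their Theorem 2 and Corollary 3 state that it is consistent if
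$$\frac{NV_i}{\Delta^2}\to0,\qquad \frac{N^2\,\mathrm{tr}(\Sigma_i^2)}{\Delta^2}\to0\quad(i=1,2),\qquad N\Delta=O(d).\tag{1}$$
Since $\mathrm{tr}(\Sigma_i^2)\ge\mathrm{tr}(\Sigma_i)^2/d$, these conditions imply $\Delta\gg N\sqrt d$ and $N=o(d^{1/4})$. So (1) asks for a stronger signal when there are more data. Later work treats Gaussian kernels (Nakayama et al., 2020), eigenvalues of order $d$ (Nakayama, 2026a), and outliers with $N$ fixed (Nakayama, 2026b).

Larger samples are studied in the literature on benign overfitting. Wang and Thrampoulidis (2020), Cao et al. (2021) and Minsker et al. (2021) bound the error of the SVM without intercept, for means $\pm\mu/2$ and a common sub-Gaussian noise. They work under conditions that make every observation a support vector. Hashimoto et al. (2025) allow heavy-tailed scale mixtures, but for identity covariance and weak signals they need $d$ of order at least $N^3$. Kondo (2025) adds an intercept in the same symmetric model. Kammoun and Alouini (2020) compute limiting errors for Gaussian data with $N$ proportional to $d$.

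Our main result, Theorem 3, concerns a weighted bias-corrected SVM (WBC-SVM). For a broad class of populations with $N\lambda=o(d)$, it replaces (1) by
$$\frac{\lambda}{\Delta}\to0,\qquad \frac{\mathrm{tr}(\Sigma_i^2)}{n\Delta^2}\to0\quad(i=1,2).\tag{2}$$
Three toy examples with $\Sigma_1=\Sigma_2=I_d$ show the difference.

| Setting | Covered by (1) | Proved here |
|---|---|---|
| (a) Gaussian, $n_1=n_2\sim d^{1/5}$ | $d^{7/10}\ll\Delta=O(d^{4/5})$ | The BC-SVM and WBC-SVM are consistent if and only if $\Delta\gg d^{2/5}$. |
| (b) Gaussian, $n_1=3$, $n_2\sim d^{3/4}$ | No $\Delta$ | The BC-SVM fails below $\Delta\sim(\frac23d\log d)^{1/2}$. The WBC-SVM is consistent if and only if $\Delta\gg d^{1/2}$. |
| (c) Multivariate $t$, $n\ge3$, $N=o(d)$ | No $\Delta$ | The WBC-SVM is consistent if $\Delta\gg(d/n)^{1/2}$. |

Section 2 compares the SVM with a distance-based classifier, without assuming that all observations are support vectors. Section 3 treats the two corrections. Section 4 gives limiting error rates and a matching lower bound, and Section 5 covers several classes. We do not treat eigenvalues of order $d$ or sample sizes of order $d$.

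## 2. SVM in HDLSS Settings

### 2.1. Hard-margin linear SVM

Write the training data as $x_1,\dots,x_N$, and let $J_i$ index the sample from $\pi_i$. For $j\in J_i$, put $t_j=(-1)^i$ and $z_j=x_j-\mu_i$. When $x_0\sim\pi_i$, put $z_0=x_0-\mu_i$ and $i'=3-i$.

We use the nearest-point form of the SVM (Bennett and Bredensteiner, 2000). Let $a=(a_j)$ minimize $\|\sum_jt_ja_jx_j\|$ subject to $a_j\ge0$ and $\sum_{j\in J_i}a_j=1$ for $i=1,2$. Define
$$p_i=\sum_{j\in J_i}a_jx_j,\qquad v=p_2-p_1,\qquad T(x)=\|x-p_1\|^2-\|x-p_2\|^2 .$$
The samples are linearly separable exactly when $v\ne0$. In that case the SVM discriminant function is $\hat y(x)=T(x)/\|v\|^2$, and $2a_j/\|v\|^2$ are its Lagrange multipliers. Every rule below chooses $\pi_1$ when its discriminant function is negative, and $\pi_2$ otherwise. The event $v=0$ is counted as an error.

With $u_i=p_i-\mu_i$, expanding the squares gives, for $x_0\sim\pi_i$,
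$$T(x_0)=(-1)^i\Delta+2z_0^Tv-2\mu^Tu_{i'}+\|u_1\|^2-\|u_2\|^2.\tag{3}$$

### 2.2. Comparison with the distance-based classifier

Let $\bar x_i$ and $S_i$ be the sample mean and unbiased sample covariance matrix of class $i$. Put $\bar z_i=\bar x_i-\mu_i$, $v_0=\bar x_2-\bar x_1$ and
$$\kappa=\frac{\mathrm{tr}(\Sigma_1)}{n_1}-\frac{\mathrm{tr}(\Sigma_2)}{n_2},\qquad \hat\kappa=\frac{\mathrm{tr}(S_1)}{n_1}-\frac{\mathrm{tr}(S_2)}{n_2}.$$
The classifier of Aoshima and Yata (2014) uses $T_0(x)=\|x-\bar x_1\|^2-\|x-\bar x_2\|^2-\hat\kappa$. Let $U_l$ be the average of $z_j^Tz_k$ over distinct $j,k\in J_l$. Then $U_l=\|\bar z_l\|^2-\mathrm{tr}(S_l)/n_l$, so
$$T_0(x_0)=(-1)^i\Delta+2z_0^Tv_0-2\mu^T\bar z_{i'}+U_1-U_2.\tag{4}$$
The random terms are centered and uncorrelated. Their total variance is $4\sigma_i^2$, where
$$\sigma_i^2=\mu^T\Sigma_i\mu+\frac{\mu^T\Sigma_{i'}\mu}{n_{i'}}+\sum_{l=1}^2\Big\{\frac{\mathrm{tr}(\Sigma_i\Sigma_l)}{n_l}+\frac{\mathrm{tr}(\Sigma_l^2)}{2n_l(n_l-1)}\Big\}.$$
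Put $\sigma=\max(\sigma_1,\sigma_2)$.

Let $\Pi$ be the orthogonal projection onto the span of the residuals $x_j-\bar x_i$, $j\in J_i$, $i=1,2$. Put
$$q=v-v_0,\qquad R=\|\Pi\mu\|^2+\|\Pi\bar z_1\|^2+\|\Pi\bar z_2\|^2 .$$

**Lemma 1.** *For every data set, $\|q\|^2\le3R$, $\ 0\le\|v_0\|^2-\|v\|^2\le3R$, and*
$$|T(x_0)-T_0(x_0)-\hat\kappa-2q^Tz_0|\le4R .$$

### 2.3. Asymptotic properties of the SVM

Let
$$\rho=\frac1d\sum_{i=1}^2\Big(n_i\sigma_i^2+\frac{V_i}{n_i}\Big).$$
We use the following conditions, in which $c,K>0$ do not depend on $d$.

**(C-i)** With probability tending to one, $\|\sum_jb_jz_j\|^2\ge cd\sum_jb_j^2$ for all $b\in\mathbb R^N$.

**(C-ii)** $\sigma/\Delta\to0$.

**(C-iii)** $(1+\lambda/\Delta)\rho/\Delta\to0$.

**(M)** $\mathrm{Var}(z_j^TAz_j)\le K\,\mathrm{tr}\{(A\Sigma_i)^2\}$ for $j\in J_i$ and all positive semidefinite $A$.

Condition (M) holds in the *independent component model*. In this model $z_j=\Gamma_i\xi_j$, where $\Gamma_i\Gamma_i^T=\Sigma_i$ and $\xi_j$ has independent standardized entries with uniformly bounded fourth moments.

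**Lemma 2.** *Condition (C-i) holds in each of the following cases:*

*(a) $n_1V_1+n_2V_2+N^2\max_i\mathrm{tr}(\Sigma_i^2)=o(d^2)$;*

*(b) (M) holds and $N\lambda=o(d)$.*

**Lemma 3.** *Under (C-i), $R=O_p(\rho)$.*

**Theorem 1.** *Under (C-i) to (C-iii), $P(v\neq0)\to1$ and*
$$T(x_0)=(-1)^i\Delta+\hat\kappa+o_p(\Delta)\quad\text{for }x_0\sim\pi_i.$$
*If also $V_l=o(n_l^3\Delta^2)$ for $l=1,2$, then $\hat\kappa$ may be replaced by $\kappa$. In that case the SVM is consistent if $\limsup|\kappa|/\Delta<1$, while $e(1)\to1$ if $\liminf\kappa/\Delta>1$ and $e(2)\to1$ if $\limsup\kappa/\Delta<-1$.*

**Remark 1.** Condition (1) implies all the assumptions of Theorem 1, even with $\Delta=O(d)$ in place of $N\Delta=O(d)$. Indeed, Lemma 2(a) gives (C-i). The bound $\lambda^2\le\max_i\mathrm{tr}(\Sigma_i^2)$ gives $N\lambda=o(\Delta)$. Hence $N\sigma^2=o(\Delta^2)$ and $\rho=o(\Delta^2/d)=o(\Delta)$.

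## 3. Bias-Corrected SVMs

### 3.1. Consistency of the BC-SVM

The BC-SVM of Nakayama et al. (2017) uses $\hat y(x)-\hat\kappa/\|v_0\|^2$. This has the sign of
$$T_{BC}(x)=T(x)-\hat\kappa\,\|v\|^2/\|v_0\|^2 .$$

**Theorem 2.** *Under (C-i) to (C-iii), the BC-SVM is consistent.*

By Remark 1, this contains their Theorem 2 and Corollary 3. The two terms of $\rho$ reflect two ways in which the BC-SVM can fail. The first is variation of the norms.

**Remark 2.** For fixed $N$ and $\Delta=O(d)$, Theorem 2 weakens the condition $V_i=o(\Delta^2)$ in (1) to $V_i=o(d\Delta)$. This cannot be weakened further to $V_i=O(d\Delta)$.

To see this, take $n_1=n_2=4$, $\Delta=d^{2/3}$ and $\varepsilon^2=8\Delta/d$, with $\mu$ along the first coordinate axis. Let $z_j$ have length $g_j\sqrt d$ and a random sign, and let it lie along a uniformly chosen axis other than the first. Set $g_j=1$ in $\pi_1$, and $g_j^2=1\pm\varepsilon$ with equal probabilities in $\pi_2$. Then $\mathrm{tr}(\Sigma_i^2)=o(\Delta^2)$, $V_1=0$ and $V_2=8d\Delta$.

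With probability tending to one, $z_0,\dots,z_8$ are orthogonal, and then $\|u_i\|^2=1/\sum_{j\in J_i}\|z_j\|^{-2}$. With probability $3/8$, each value $1\pm\varepsilon$ occurs twice in $J_2$. On both events $\hat\kappa=0$, and (3) gives $T_{BC}(x_0)=-\Delta+\varepsilon^2d/4>0$ for $x_0\sim\pi_1$. Thus $\liminf e(1)\ge3/8$.

The second is strong imbalance. For spherical Gaussian populations with $n_1\le n_2$ and $N=o(d)$, Theorem 2 covers every $\Delta\gg(d/n_1)^{1/2}$ provided that $n_2=O(\sqrt{n_1d})$. Beyond this range a further bias appears.

**Proposition 1.** *Let $\pi_i=N_d(\mu_i,I_d)$ and $N=o(d)$. Suppose that $L=\log(n_2/\sqrt{n_1d})\to\infty$, and put $\theta=(2dL/n_1)^{1/2}$. If $\Delta=O(\theta)$, then*
$$T_{BC}(x_0)=(-1)^i\Delta+2\theta+o_p(\theta)\quad\text{for }x_0\sim\pi_i.$$
*Hence the BC-SVM is consistent if $\liminf\Delta/\theta>2$, and $e(1)\to1$ if $\limsup\Delta/\theta<2$.*

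### 3.2. Weighted bias correction

By (3), the quantity to remove is $\|u_1\|^2-\|u_2\|^2$, which depends on the fitted weights. We have
$$\|u_i\|^2=\sum_{j\in J_i}a_j\big(\|z_j\|^2-\|x_j-p_i\|^2\big),$$
where only $\|z_j\|^2$ is unknown. Assume $n\ge3$ from now on, and define
$$\hat\nu_j=\frac{n_i\|x_j-\bar x_i\|^2-\mathrm{tr}(S_i)}{n_i-2}\quad(j\in J_i),\qquad B_i=\sum_{j\in J_i}a_j\big(\hat\nu_j-\|x_j-p_i\|^2\big).$$
The **WBC-SVM** uses $\hat y(x)-(B_1-B_2)/\|v\|^2$, which has the sign of
$$T_W(x)=T(x)-B_1+B_2 .$$
It changes only the intercept, has no tuning parameter, and costs $O(Nd)$ operations after the SVM is fitted. The idea of subtracting estimated scales is that of Chan and Hall (2009). Here it is applied to each observation, with the weight that the SVM gives it.

To allow heavy tails, we relax (C-i) and (M).

**(C-i′)** There are random variables $g_j>0$ such that the pairs $(z_j,g_j)$ are independent, are identically distributed within each class, and satisfy $E(g_j^{-4}z_jz_j^T)\preceq K\Sigma_i$ for $j\in J_i$. With probability tending to one, $\|\sum_jb_jz_j\|^2\ge cd\sum_jg_j^2b_j^2$ for all $b$.

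**(M′)** $z_j=g_j\zeta_j$, where $\zeta_j$ is centered and satisfies (M), and $g_j>0$ is independent of $\zeta_j$ with $E(g_j^2)=1$ and $E(g_j^{-2})\le K$.

Condition (C-i) is the case $g_j=1$ of (C-i′). Condition (M′) includes the multivariate $t$-distributions with any fixed degrees of freedom greater than two. The law of $g_j$ may differ between the classes.

**Theorem 3.** *The WBC-SVM has the following properties.*

*(a) For arbitrary populations with finite second moments, and an absolute constant $C$,*
$$e(i)\le CN\max_l\{\mathrm{tr}(\Sigma_l^2)+\mu^T\Sigma_l\mu\}/\Delta^2 .$$

*(b) Assume (C-i′), $N\lambda=o(d)$ and (2). Assume also that either $N\lambda=O(n\Delta)$ or $\max_jE\{g_j^{-2}(\mu^Tz_j)^4\}=O(\lambda^2\Delta^2)$. Then the WBC-SVM is consistent.*

*(c) In particular, under (M′), $N\lambda=o(d)$ and (2), it is consistent for any behavior of $n_1/n_2$.*

**Remark 3.** By (a), the middle condition of (1) alone suffices for the WBC-SVM, and $V_i$ may be infinite. Part (a) also covers the example of Remark 2. Part (c) covers Proposition 1 whenever $\Delta\gg(d/n_1)^{1/2}$.

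**Remark 4.** For balanced Gaussian mixtures with given $\lambda$ and $\mathrm{tr}(\Sigma^2)$, Minsker et al. (2021, Theorem 2.1) give the minimax lower bound $C\exp[-c\Delta^2/\{\lambda\Delta+\mathrm{tr}(\Sigma^2)/N\}]$. When $n\asymp N$, (2) is exactly the condition for this bound to vanish.

## 4. Performances of the Bias-Corrected SVMs

We now evaluate the error rates, including when they do not tend to zero. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Under (M) and $N\lambda=o(d)$, $P(v\ne0)\to1$ and*
$$T_W(x_0)=T_0(x_0)+O_p\{(N\lambda/d)^{1/2}(\sigma+\Delta)\}.$$

**Corollary 1.** *Consider the independent component model with $N=o(d)$ and the eigenvalues of $\Sigma_1,\Sigma_2$ bounded away from $0$ and $\infty$.*

*(a) The WBC-SVM has*
$$e(i)=\Phi\Big(-\frac{\Delta}{2\sigma_i}\Big)+o(1).$$
*It is consistent if and only if $n\Delta^2/d\to\infty$.*

*(b) If $N^2=o(nd)$, the same holds for the BC-SVM.*

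*(c) If $N^2=o(nd)$, $n\to\infty$ and the populations are Gaussian, the uncorrected SVM has*
$$e(i)=\Phi\Big(-\frac{\Delta+(-1)^i\kappa}{2\sigma_i}\Big)+o(1).$$

Part (c) covers the boundary $|\kappa|/\Delta\to1$, which Theorem 1 leaves open. The next result shows that the error in (a) is the best possible for spherical Gaussian populations.

**Corollary 2.** *Let $\pi_i=N_d(\mu_i,I_d)$, $n\to\infty$ and $N=o(d)$. For any sequence $\Delta_d>0$,*
$$\inf_{\text{classifiers}}\ \sup_{\|\mu_2-\mu_1\|^2\ge\Delta_d}\frac{e(1)+e(2)}2=\Phi\Big(-\frac{\Delta_d}{2(d/n_1+d/n_2)^{1/2}}\Big)+o(1),$$
*and the WBC-SVM attains the right-hand side.*

**Remark 5.** The lower bound uses a standard Gaussian prior argument; compare Hall and Pham (2010) and Ndaoud (2018). What is new is that a hard-margin SVM with a corrected intercept attains it for all $N=o(d)$ and any imbalance.

## 5. Multiclass SVMs

Take a fixed number of populations and classify by one-versus-one voting. A class that wins all its pairwise comparisons is the unique winner, so a union bound gives the following.

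**Corollary 3.** *The multiclass BC-SVM is consistent if every pair of populations satisfies (C-i) to (C-iii). The multiclass WBC-SVM is consistent if, for every pair, the bound in Theorem 3(a) tends to zero or the assumptions of Theorem 3(b) hold.*

## Appendix A

Throughout, $\Delta_*=E\|v_0\|^2=\Delta+\sum_l\mathrm{tr}(\Sigma_l)/n_l$. We use two direct expansions:
$$\mathrm{tr}(S_l)=\frac1{n_l}\sum_{j\in J_l}\|z_j\|^2-U_l,\qquad \|v_0\|^2=\hat\Delta+\sum_l\frac{\mathrm{tr}(S_l)}{n_l},\tag{A.1}$$
where
$$\hat\Delta=\Delta+2\mu^T(\bar z_2-\bar z_1)-2\bar z_1^T\bar z_2+U_1+U_2=\Delta+O_p(\sigma).$$

### Proof of Lemma 1

Put $q_i=p_i-\bar x_i$. These vectors lie in the range of $\Pi$, and $q=q_2-q_1$. Moving $p_i$ toward $\bar x_i$ cannot decrease $\|v\|$, so $v^Tq_1\ge0\ge v^Tq_2$. Therefore
$$|v^T(q_1+q_2)|\le-v^Tq=-v_0^Tq-\|q\|^2\le\|\Pi v_0\|\,\|q\|-\|q\|^2 .$$
Since $\|\Pi v_0\|^2\le3R$, this gives $\|q\|^2\le3R$ and $|v^T(q_1+q_2)|\le3R/4$.

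The second claim follows from $\|v_0\|\ge\|v\|\ge\|(I-\Pi)v\|=\|(I-\Pi)v_0\|$.

Finally, $T(x)=v^T(2x-p_1-p_2)$ and $T_0(x)+\hat\kappa=v_0^T(2x-\bar x_1-\bar x_2)$. Hence
$$T(x_0)-T_0(x_0)-\hat\kappa=2q^Tz_0+q^T\{(-1)^i\mu-\bar z_1-\bar z_2\}-v^T(q_1+q_2).\tag{A.2}$$
The middle term has absolute value at most $\|q\|(3R)^{1/2}\le3R$. ∎

### Proof of Lemma 2

(a) Compare the Gram matrix of the $z_j$ with its expectation, which is diagonal with entries $\mathrm{tr}(\Sigma_i)$. The expected squared Frobenius distance between them is $o(d^2)$, and Markov's inequality gives (C-i).

(b) We adapt the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). Let $Z_k$ have rows $z_1^T,\dots,z_k^T$, and let $G_k=Z_kZ_k^T$. Put $s=\min_i\mathrm{tr}(\Sigma_i)/5$ and $s_k=s-k\delta$, where $\delta$ is a constant multiple of $\lambda$ chosen below. For large $d$, we have $s_N\ge s/2$ and $N\lambda\le s$.

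We define variables $X_k\in[0,1]$ such that, whenever $X_k<1$,
$$G_k\succ s_kI\quad\text{and}\quad X_k=\lambda\,\mathrm{tr}(G_k-s_kI)^{-1}.$$
Set $X_0=0$, and set $X_{k+1}=1$ if $X_k=1$. If $X_k<1$, put
$$B=(G_k-s_{k+1}I)^{-1},\qquad y=Z_kz_{k+1},\qquad D=\|z_{k+1}\|^2-s_{k+1}-y^TBy,$$
where terms containing $B$ vanish for $k=0$. If $D<s$, set $X_{k+1}=1$. Otherwise the Schur complement $D$ is positive, so $G_{k+1}\succ s_{k+1}I$ and
$$\mathrm{tr}(G_{k+1}-s_{k+1}I)^{-1}=\mathrm{tr}B+(1+y^TB^2y)/D .$$
In this case let $X_{k+1}$ be the smaller of $1$ and $\lambda$ times this trace.

Condition on $z_1,\dots,z_k$, with $X_k<1$. Comparing eigenvalues gives
$$\lambda\,\mathrm{tr}B\le X_k-\lambda\delta\,\mathrm{tr}B^2<1.$$
From $BG_k=I+s_{k+1}B$ we obtain
$$E(y^TBy)\le\lambda(k+s\,\mathrm{tr}B)\le2s,\qquad E(y^TB^2y)\le1+\lambda s\,\mathrm{tr}B^2 .$$
Thus $E(D)\ge2s$. By (M), $\mathrm{Var}(\|z_{k+1}\|^2)=O(\lambda d)$ and
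$$\mathrm{Var}(y^TBy)\le K\lambda^2\mathrm{tr}\{(BG_k)^2\}\le2K\lambda^2(k+s^2\mathrm{tr}B^2).$$
Chebyshev's inequality gives $P(D<s)\le C(\lambda/d+\lambda^2\mathrm{tr}B^2)$, with $C$ independent of $\delta$. Consequently
$$E(X_{k+1}\mid z_1,\dots,z_k)\le X_k+\frac{C\lambda}d+\frac{2\lambda}s+\{(C+1)\lambda-\delta\}\lambda\,\mathrm{tr}B^2 .$$
Take $\delta=(C+1)\lambda$. Then $P(X_N=1)\le E(X_N)=O(N\lambda/d)\to0$, and $X_N<1$ implies $G_N\succ(s/2)I$. ∎

### Proof of Lemma 3

The range of $\Pi$ consists of the vectors $\sum_jb_jz_j$ with $\sum_{J_1}b_j=\sum_{J_2}b_j=0$. On the event in (C-i), the Cauchy–Schwarz inequality therefore gives, for any vector $w$ and numbers $c_1,c_2$,
$$\|\Pi w\|^2\le\frac1{cd}\sum_{i=1}^2\sum_{j\in J_i}(w^Tz_j-c_i)^2 .$$
For $w=\mu$, take $c_1=c_2=0$. The double sum has mean $\sum_in_i\mu^T\Sigma_i\mu$.

For $w=\bar z_l$, take $c_l=\mathrm{tr}(\Sigma_l)/n_l$ and $c_{3-l}=0$. The mean is then at most $V_l/n_l+\sum_in_i\mathrm{tr}(\Sigma_i\Sigma_l)/n_l$.

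All three means are at most $d\rho$, and Markov's inequality applies. ∎

### Proofs of Theorems 1 and 2

Given the training data, $q^Tz_0$ has second moment at most $\lambda\|q\|^2$. Lemmas 1 and 3 thus give
$$T(x_0)=T_0(x_0)+\hat\kappa+O_p\{\rho+(\lambda\rho)^{1/2}\}.\tag{A.3}$$
Together with (4), (C-ii) and (C-iii), this is the expansion in Theorem 1.

By (A.1), with probability tending to one, $\|v\|^2\ge\hat\Delta-3R>0$ and $|\hat\kappa|\le\|v_0\|^2$. Also by (A.1),
$$\hat\kappa-\kappa=O_p\Big\{\sum_l(V_l/n_l^3)^{1/2}+\sigma/n\Big\}.\tag{A.4}$$
This completes the proof of Theorem 1. Theorem 2 follows from
$$T_{BC}(x_0)=T(x_0)-\hat\kappa+\frac{\hat\kappa}{\|v_0\|^2}\big(\|v_0\|^2-\|v\|^2\big),\tag{A.5}$$
because the last term is $O_p(\rho)$. ∎

We record some consequences of (M) and $N\lambda=o(d)$ that need no condition on $\Delta$. Here $V_l\le Kn_l\sigma_l^2$, $\sigma^2\le2\lambda\Delta_*$ and $\lambda=o(\Delta_*)$. Hence $\rho=O(N\sigma^2/d)=o(\Delta_*)$ and $\sigma=o(\Delta_*)$. By (A.1), $\|v_0\|^2=\Delta_*+O_p(\sigma)$. Lemmas 1 to 3 and $E|\hat\kappa|\le\Delta_*$ now give
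$$R=O_p(N\sigma^2/d),\qquad \frac{\|v_0\|^2}{\Delta_*}\xrightarrow{p}1,\qquad \frac{\|v\|^2}{\Delta_*}\xrightarrow{p}1,\qquad \frac{\hat\kappa}{\|v_0\|^2}=O_p(1).\tag{A.6}$$

### Proof of Proposition 1

Put $s=(d/n_1)^{1/2}$, so that $n_2=e^Ld/s$ and $\theta=s\sqrt{2L}$. Since $n_2\le d$ eventually, $L\le\log s$. Thus $s\to\infty$ and $s\ll\theta\ll s^2$. It follows that $\sigma=O(s)$. By (A.4) and (A.6), $P(v\ne0)\to1$, and both $\|v_0\|^2/s^2$ and $\hat\kappa/s^2$ tend to $1$ in probability.

Let $h_j=a_j-1/n_i$ for $j\in J_i$, and let $q_1,q_2$ be as in the proof of Lemma 1. The singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We may therefore assume that the Gram matrix of the $z_j$ has its spectrum in $[d/2,2d]$. Then $\|h\|^2\le2\|q\|^2/d$ and $\|q_i\|\le2\|q\|$.

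We bound the following quantity from both sides:
$$F=\|v_0\|^2-\|v\|^2=2v_0^Tq_1-2v_0^Tq_2-\|q\|^2 .$$

*Upper bound.* The residuals are independent of $v_0$. Hence
$$|v_0^Tq_1|\le\|h\|\,O_p(\sqrt{n_1}\,s)=O_p(1)\|q\|.$$
On an enlarged probability space we can write $-v_0^T(x_j-\bar x_2)=\|v_0\|(\xi_j-\bar\xi)$ for $j\in J_2$, where the $\xi_j$ are independent standard normal variables with average $\bar\xi$. We have
$$E\sum_{J_2}(\xi_j-\sqrt{2L})_+^2\le n_2e^{-L}=d/s,\qquad \sum_{J_2}a_j^2\le1/n_2+\|h\|^2 .$$
The Cauchy–Schwarz inequality gives
$$-v_0^Tq_2=\|v_0\|\Big(\sum_{J_2}a_j\xi_j-\bar\xi\Big)\le\theta+o_p(\theta)+O_p(\sqrt s)\|q\| .$$
Thus $F\le2\theta+o_p(\theta)+O_p(\sqrt s)\|q\|-\|q\|^2$.

*Lower bound.* Let $k=\lceil d/s\rceil$ and fix $\varepsilon\in(0,1)$. The number of $\xi_j$ exceeding $(1-\varepsilon)\sqrt{2L}$ is binomial, and its mean divided by $k$ tends to infinity. So the $k$ largest $\xi_j$ are all at least $\{1-o_p(1)\}\sqrt{2L}$.

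Put uniform weights on these $k$ points of $J_2$ and on all of $J_1$. This gives a feasible vector $v_0+q'$ with $-v_0^Tq'\ge\theta-o_p(\theta)$ and $\|q'\|^2\le2d/k\le2s$. By the minimality of $\|v\|$, $F\ge2\theta-o_p(\theta)$.

*Conclusion.* The two bounds force $\|q\|^2=o_p(\theta)$ and $F=2\theta+o_p(\theta)$. Hence $v_0^Tq_1=o_p(\theta)$ and $v_0^Tq_2=-\theta+o_p(\theta)$.

Substitute $-\bar z_1=v_0-\mu-\bar z_2$ in (A.2). The terms $q^Tz_0$, $q^T\mu$ and $q^T\bar z_2$ are $o_p(\theta)$, because $\Delta=O(\theta)$ and $\|\bar z_2\|^2=O_p(s)$. What remains is
$$q^Tv_0-v^T(q_1+q_2)=-2v_0^Tq_1-q^T(q_1+q_2)=o_p(\theta).$$
Now (A.5) gives $T_{BC}(x_0)=T_0(x_0)+2\theta+o_p(\theta)$, and (4) finishes the proof. ∎

### Proof of Theorem 3

Let $j\in J_l$. Expansion shows that $\hat\nu_j$ is the average of $(x_j-x_k)^T(x_j-x_m)$ over distinct $k,m\in J_l\setminus\{j\}$. Let $\bar z_{(j)}$ and $U_{(j)}$ be $\bar z_l$ and $U_l$ computed without $z_j$. Then
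$$\eta_j:=\hat\nu_j-\|z_j\|^2=-2z_j^T\bar z_{(j)}+U_{(j)} .$$
The two terms are uncorrelated, with variances $4\,\mathrm{tr}(\Sigma_l^2)/(n_l-1)$ and $2\,\mathrm{tr}(\Sigma_l^2)/\{(n_l-1)(n_l-2)\}$. Hence
$$E\sum_{J_l}\eta_j^2\le9\,\mathrm{tr}(\Sigma_l^2),\qquad E\sum_{J_l}U_{(j)}^2\le9\,\mathrm{tr}(\Sigma_l^2)/n_l.\tag{A.7}$$
Since $B_l=\|u_l\|^2+\sum_{J_l}a_j\eta_j$, (3) becomes
$$T_W(x_0)=(-1)^i\Delta+2z_0^Tv-2\sum_{J_{i'}}a_j\mu^Tz_j+\sum_jt_ja_j\eta_j,\qquad v=\mu+\sum_jt_ja_jz_j.\tag{A.8}$$
The correction has removed every term that is quadratic in $a$.

**(a)** Apply the Cauchy–Schwarz inequality to each sum in (A.8), using $\|a\|^2\le2$ and (A.7). Both $T_W(x_0)-(-1)^i\Delta$ and $\mu^Tv-\Delta$ then have second moments at most an absolute constant times $N\max_l\{\mathrm{tr}(\Sigma_l^2)+\mu^T\Sigma_l\mu\}$. An error requires one of them to have absolute value at least $\Delta$, so Markov's inequality gives the bound.

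**(b)** Put $\tau^2=\lambda\Delta+\max_l\mathrm{tr}(\Sigma_l^2)/n$. By (2), $\tau=o(\Delta)$, and $\lambda\le\tau$ for large $d$. Let $\Omega$ be the event in (C-i′). Since $2g^{-2}\le1+g^{-4}$,
$$E(g_j^{-2}z_jz_j^T)\preceq\tfrac12(K+1)\Sigma_l\quad(j\in J_l).\tag{A.9}$$

*Step 1: reference weights.* We compare $a$ with weights proportional to $\|z_j\|^{-2}$. Such weights are optimal for orthogonal noise and also appear in Hashimoto et al. (2025) and Nakayama (2026b).

Let $\omega_j=\min(g_j^{-2},cd/\|z_j\|^2)$, which equals $cd/\|z_j\|^2$ on $\Omega$. Put
$$\gamma_l=\frac{n_l}{\sum_{J_l}\omega_j},\qquad a_j^\circ=\frac{\gamma_l\omega_j}{n_l}\ \ (j\in J_l),\qquad w_l=\frac1{n_l}\sum_{J_l}\omega_jz_j .$$
The weights $a^\circ$ are feasible and give the vector $v^\circ=\mu+\gamma_2w_2-\gamma_1w_1$. On $\Omega$, the arithmetic–harmonic mean inequality gives $\gamma_l\le\sum_{J_l}\|z_j\|^2/(cdn_l)$. So $\gamma_l=O_p(1)$.

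We have $E(\omega_j^2z_jz_j^T)\preceq K\Sigma_l$, and therefore $\|E(\omega_jz_j)\|^2\le K\lambda$. By independence, for positive semidefinite $A$,
$$E(w_l^TAw_l)\le K\{\lambda\,\lambda_{\max}(A)+\mathrm{tr}(A\Sigma_l)/n_l\}.\tag{A.10}$$
This is $O(\tau^2)$ for $A=\Sigma_1$, $\Sigma_2$ and $\mu\mu^T$. The same bound holds for $w_l^{(j)}$, obtained from $w_l$ by deleting the $j$th summand if it is present.

*Step 2: distance from the reference weights.* Let $h=a-a^\circ$, $H^2=\sum_jg_j^2h_j^2$ and
$$r_j=z_j^T\big(\mu+\gamma_2w_2^{(j)}-\gamma_1w_1^{(j)}\big).$$
Then $z_j^Tv^\circ=r_j+t_ja_j^\circ\|z_j\|^2$. On $\Omega$, $a_j^\circ\|z_j\|^2$ is constant within each class, while $h$ sums to zero within each class. Optimality of $v$ gives $v^T(v^\circ-v)\ge0$. Hence, on $\Omega$,
$$cdH^2\le\|v-v^\circ\|^2\le-(v-v^\circ)^Tv^\circ=-\sum_jt_jh_jr_j\le H\Big(\sum_jg_j^{-2}r_j^2\Big)^{1/2}.$$
Bound $r_j^2$ by $3\{(z_j^T\mu)^2+\sum_l\gamma_l^2(z_j^Tw_l^{(j)})^2\}$, and take the factors $\gamma_l^2$ outside the sum over $j$. Since $(z_j,g_j)$ is independent of $w_l^{(j)}$, (A.9) and (A.10) give $\sum_jg_j^{-2}r_j^2=O_p(N\tau^2)$. Thus
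$$H=O_p(\sqrt N\tau/d),\qquad \|v-v^\circ\|^2=O_p(N\tau^2/d).\tag{A.11}$$

*Step 3: the terms of (A.8).* By (A.10) and (A.11),
$$v^T\Sigma_iv\le2v^{\circ T}\Sigma_iv^\circ+2\lambda\|v-v^\circ\|^2=O_p(\tau^2).$$
So $z_0^Tv=O_p(\tau)$.

Next, $\max_j|U_{(j)}|=O_p(\tau)$ by (A.7). Since $E(\omega_jz_j^T\bar z_{(j)})^2=O(\tau^2)$, we have $\sum_ja_j^\circ|z_j^T\bar z_{(j)}|=O_p(\tau)$. By (A.9) and $\mathrm{tr}(\Sigma_l^2)=O(\lambda d)$,
$$\sum_j|h_jz_j^T\bar z_{(j)}|\le H\,O_p(\sqrt{\lambda d})=o_p(\tau).$$
Together these give $\sum_ja_j|\eta_j|=O_p(\tau)$.

Finally, $\sum_{J_l}a_j^\circ\mu^Tz_j=\gamma_l\mu^Tw_l=O_p(\tau)$. It remains to bound $Y=\sum_j|h_j\mu^Tz_j|$.

Suppose first that $N\lambda=O(n\Delta)$. By (A.9), $Y\le H\,O_p(\sqrt{N\lambda\Delta})$. Since $\tau^2=O(\lambda\Delta+\lambda d/n)$,
$$\frac{Y^2}{\Delta^2}=O_p\Big\{\Big(\frac{N\lambda}d\Big)^2+\frac{N\lambda}d\cdot\frac{N\lambda}{n\Delta}\Big\}=o_p(1).$$
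Under the fourth-moment condition, use $\sum_j|h_j|\le4$ and Hölder's inequality with exponents $2,4,4$:
$$Y\le\Big(\sum_j|h_j|\Big)^{1/2}H^{1/2}\Big\{\sum_j\frac{(\mu^Tz_j)^4}{g_j^2}\Big\}^{1/4}=O_p\{(N\lambda/d)^{1/2}(\tau\Delta)^{1/2}\}.\tag{A.12}$$
In both cases $Y=o_p(\Delta)$. Therefore $T_W(x_0)=(-1)^i\Delta+o_p(\Delta)$ and $\mu^Tv=\Delta+o_p(\Delta)$. The second relation gives $P(v\ne0)\to1$, and consistency follows.

**(c)** Lemma 2(b), applied to the $\zeta_j$, gives the inequality in (C-i′). Moreover,
$$E(g_j^{-4}z_jz_j^T)=E(g_j^{-2})\Sigma_l,\qquad E\{g_j^{-2}(\mu^Tz_j)^4\}=E(\mu^T\zeta_j)^4\le(K+1)\lambda^2\Delta^2,$$
where the last step uses (M) with $A=\mu\mu^T$. So (b) applies. ∎

### Proof of Theorem 4

Separability follows from (A.6). Now let $h_j=a_j-1/n_l$ for $j\in J_l$. The average of $\eta_j$ over $J_l$ is $-U_l$, so (4) and (A.8) give
$$T_W(x_0)-T_0(x_0)=2z_0^Tq-2\sum_{J_{i'}}h_j\mu^Tz_j+\sum_jt_jh_j\eta_j .$$
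By Lemma 1, (A.6) and (C-i), $\|q\|^2=O_p(N\sigma^2/d)$ and $\|h\|=O_p(\sqrt N\sigma/d)$. The first term is therefore $O_p\{(N\lambda/d)^{1/2}\sigma\}$, and so is the third, by (A.7). The Hölder bound in (A.12), with $g_j=1$ and $H=\|h\|$, shows that the second term is $O_p\{(N\lambda/d)^{1/2}(\sigma\Delta)^{1/2}\}$. ∎

### Proof of Corollary 1

We use the following case of de Jong (1987, Theorem 5.2). Let $\xi$ have independent standardized entries with uniformly bounded fourth moments. Let $M$ be symmetric with zero diagonal, and suppose that $\|M\|_{\rm op}/\|M\|_F\to0$. Then $\xi^TM\xi/(\sqrt2\|M\|_F)$ converges in law to $N(0,1)$.

In the present setting $\sigma_i^2\asymp\Delta+d/n\to\infty$. So $\Delta/\sigma\to\infty$ if and only if $n\Delta^2/d\to\infty$. It suffices to argue along subsequences.

(a) If $\Delta/\sigma\to\infty$, Theorem 4 and (4) give $e(i)\to0$. Suppose that $\Delta=O(\sigma)$. Then $T_W(x_0)-T_0(x_0)=o_p(\sigma)$, and the linear terms in (4) have variance $O(\Delta)=o(\sigma^2)$.

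The remaining random part of (4) is
$$2z_0^T(\bar z_2-\bar z_1)+U_1-U_2=\sum_{j\ne k}m_{jk}z_j^Tz_k,$$
where $(m_{jk})_{0\le j,k\le N}$ is symmetric with zero diagonal and has bounded Frobenius norm. In terms of the stacked components, this is $\xi^TM\xi$, where $M$ has zero diagonal, $\|M\|_{\rm op}=O(1)$ and $2\|M\|_F^2\sim4\sigma_i^2$. Hence $\{T_W(x_0)-(-1)^i\Delta\}/(2\sigma_i)$ is asymptotically standard normal.

(b) We have $\rho=O(N\sigma^2/d)=O(N\Delta/d+N/n)=o(\Delta+\sigma)$. By (A.3), (A.5) and (A.6), $T_{BC}(x_0)-T_0(x_0)=o_p(\Delta+\sigma)$. The argument for (a) applies.

(c) If $n\Delta/d\to\infty$, then $\kappa=o(\Delta)$ and Theorem 1 shows that both sides tend to zero. If $\Delta=O(d/n)$, then $\rho=o(\sigma)$, and (A.3) and (A.4) give $T(x_0)=T_0(x_0)+\kappa+o_p(\sigma)$.

Diagonalizing $M$ writes $T_0(x_0)-(-1)^i\Delta$ as $\sum_k\{\Lambda_k(\xi_k^2-1)+\ell_k\xi_k\}$, with independent standard normal $\xi_k$ and $\max_k|\Lambda_k|=o(\sigma)$. After division by its standard deviation $2\sigma_i$, its cumulant of order $r\ge3$ is $O\{(\max_k|\Lambda_k|/\sigma)^{r-2}\}$. It is therefore asymptotically standard normal. ∎

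### Proof of Corollary 2

Put $m=1/n_1+1/n_2$, so that $m\to0$ and $dm\to\infty$. If $\Delta=O(\sqrt{dm})$, then $\sigma_i^2\sim dm$. If $\Delta/\sqrt{dm}\to\infty$, then $\Delta/\sigma\to\infty$. So, by Corollary 1(a), the WBC-SVM has $e(i)=\Phi\{-\Delta/(2\sqrt{dm})\}+o(1)$ along every sequence of means. This proves the upper bound.

For the lower bound, we may assume that $\Delta_d/\sqrt{dm}\to b<\infty$. Fix $b'>b$ and let $\gamma=b'\sqrt{m/d}$. Draw $\mu\sim N_d(0,\gamma I_d)$ and set $\mu_i=\beta_i\mu$, with $\beta_1=-n_2/N$ and $\beta_2=n_1/N$. Then $P(\|\mu\|^2\ge\Delta_d)\to1$.

The statistic $v_0\sim N_d(\mu,mI_d)$ is sufficient for $\mu$ in the training data. Given these data, an observation from $\pi_i$ has law
$$N_d\Big(\frac{\beta_i\gamma}{\gamma+m}v_0,\ \Big(1+\frac{\beta_i^2\gamma m}{\gamma+m}\Big)I_d\Big).$$
By Pinsker's inequality, replacing this covariance by $I_d$ changes the law by $O(\gamma\sqrt d)=O(\sqrt m)$ in total variation. The Bayes error is therefore
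$$E\,\Phi\Big(-\frac{\gamma\|v_0\|}{2(\gamma+m)}\Big)+o(1).$$
Marginally $v_0\sim N_d(0,(\gamma+m)I_d)$, and $\gamma/m\to0$. So the Bayes error tends to $\Phi(-b'/2)$. Letting $b'\downarrow b$ finishes the proof. ∎
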